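\documentclass[12pt,onecolumn,draftcls]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\mT}{^{-\mathsf T}}
\newcommand{\cR}{\mathcal R}
\allowdisplaybreaks

\begin{document}

\title{Cascade Source Coding without Degradedness: A Side Information
``Vending Machine'' under Logarithmic Loss at the Relay, and Vector
Gaussian Sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A three-node cascade is considered in which Node 1 observes a source $X$,
Nodes 1 and 2 share side information $Y$, and Node 3 obtains side
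information $Z$ from a ``vending machine'' (VM) by taking costly actions
$A$. Ahmadi, Choudhuri, Simeone and Mitra found the rate-distortion-cost
region when the VM is degraded, that is, when $X-(A,Y)-Z$ is a Markov chain.
This paper removes that assumption in two settings, with lossy
reconstruction at both nodes. For finite alphabets and logarithmic loss at
Node 2, a single-letter region is obtained for every VM and every distortion
measure at Node 3, and adaptive actions are shown not to enlarge it. For
jointly Gaussian vectors $(X,Y,Z)$ with any nonsingular covariance, a fixed
measurement at Node 3 and quadratic distortion constraints, the region is
determined and is attained by Gaussian test channels without time-sharing.
In both settings it is optimal for Node 2 to decode and re-bin one layer of
the description and to forward a second layer without decoding it. The
converses use an auxiliary observation matched to the distortion constraint
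at Node 2 and, in the Gaussian case, an extremal inequality for observations
that need not be ordered.
\end{abstract}

\section{Introduction}

A side information ``vending machine'' (VM) \cite{PW} models a decoder that
pays for its measurements: an action $A$, chosen on the basis of the received
message, selects the channel through which the source is observed. Ahmadi,
Choudhuri, Simeone and Mitra \cite{ACSM} placed a VM at the end of a two-hop
cascade. Node 1 observes $(X,Y)$ and sends a message at rate $R_1$ to Node 2,
which observes $Y$. Node 2 sends a message at rate $R_2$ to Node 3, which
operates the VM and obtains $Z$. Both nodes reconstruct the source. The main
result \cite[Proposition 1]{ACSM} states that, for a VM of the form
$p(z|y,a)$, the optimal rates are described by
\begin{equation}\label{eq:old}
R_1\ge I(X;\hat X_1,A,V|Y),\qquad R_2\ge I(X,Y;A)+I(X,Y;V|A,Z),
\end{equation}
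where $\hat X_1$ is the reconstruction at Node 2 and $V$ is the description
used by Node 3.

The form $p(z|y,a)$ means that no measurement tells Node 3 anything about $X$
that Node 2 does not already know. It excludes the simple case of two nodes
that measure $X$ with independent noises. Once it is dropped, Node 2 faces a
trade-off. If it decodes a description, then $Y$ can be exploited on the first
hop. If it forwards a bin index without decoding, then $Z$ is exploited on
that hop instead. Decoding also helps the reconstruction at Node 2, so the
best balance depends on both distortion constraints. This paper determines the
balance under logarithmic loss at Node 2 and for quadratic Gaussian sources.

\subsection{Related Work}

Cascade source coding goes back to \cite{Yam}. With $Y$ at the first two nodes
and no actions, the region was found in \cite{PWc} when $Z$ is absent and in
\cite{CPW} when $X-Y-Z$. Both papers also solve the scalar Gaussian case. For
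the reverse order $X-Z-Y$, reference \cite{VTD} gives inner and outer bounds
that meet for scalar Gaussian sources. Adaptive actions were studied in
\cite{CM,ACSM}.

When $Y$ is constant and there are no actions, the problem is an instance of
side-information scalable coding \cite{TD}. The bounds of \cite{TD} meet for
lossless recovery at one decoder, for degraded deterministic distortion
measures and for scalar Gaussian sources. The converses closest to our
finite-alphabet one are those of \cite{TOW}, where a telescoping identity
handles non-degraded side information under a deterministic distortion measure
and a conditionally less noisy ordering. Vector Gaussian successive refinement
with degraded side information is solved in \cite{XGLC}.

We rely on several known ideas. The code combines the action layer of
\cite{PW}, the re-binning of \cite{CPW} and the layering of \cite{TD}; a mix
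of forwarding and recompression also appears in \cite{CSE}. Logarithmic loss
was shown to be tractable in multiterminal problems in \cite{CW}. Artificial
observations have been used in converses since \cite{Oz}; see also
\cite{WA,GN}. Choosing them from optimality conditions is in the spirit of
channel enhancement \cite{WSS,WO}, and Gaussian extremal inequalities are
proved along monotone paths in \cite{LV,XGLC}.

\subsection{Contributions}

The contributions are the following converse results.
\begin{itemize}
\item \emph{General VM, logarithmic loss at Node 2} (Sec.~\ref{sec:dm}): For
finite alphabets, we characterize the rate-distortion-cost region for every VM
$p(z|x,y,a)$ and every distortion measure at Node 3, when Node 2 reconstructs
any given function of $(X,Y)$ under logarithmic loss. The region is that of an
inner bound which reduces to \eqref{eq:old} for a degraded VM.
\item \emph{Vector Gaussian sources, fixed measurement}
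(Sec.~\ref{sec:gauss}): We characterize the region for jointly Gaussian
$(X,Y,Z)$ of any dimensions and any nonsingular covariance, under constraints
on the two error covariance matrices. The Gaussian cascade results of
\cite{PWc,CPW,VTD} concern scalar variables that form a Markov chain. For
scalar $X$, our region reduces to a minimization over one real variable.
\item \emph{Adaptive actions} (Sec.~\ref{sec:adapt}): In the first setting,
letting the actions depend on past measurements does not enlarge the region.
\end{itemize}
We do not characterize the region for a non-degraded VM with an arbitrary
distortion measure at Node 2, nor for Gaussian sources with a choice of actions.

The notation follows \cite{EK}. We write $S=(X,Y)$ and $[t]^+=\max\{t,0\}$.
Logarithms are natural unless bits are specified. For matrices, $|\cdot|$ is
the determinant and $\preceq$ is the positive semidefinite order.

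\section{Cascade Source Coding with a General Side Information Vending
Machine}\label{sec:dm}

This section defines the finite-alphabet problem, gives its region under
logarithmic loss at Node 2, and evaluates an example.

\subsection{System Model}

The pairs $S_i=(X_i,Y_i)$ are i.i.d.\ with pmf $p(s)$ on a finite set
$\mathcal S=\mathcal X\times\mathcal Y$. The VM is a memoryless channel
$p(z|s,a)$ with finite alphabets $\mathcal Z$ and $\mathcal A$, and action $a$
costs $\Lambda(a)\in[0,\infty)$. The VM is \emph{degraded} if $p(z|x,y,a)$
does not depend on $x$. The distortion measures are maps
$d_j:\mathcal S\times\hat{\mathcal X}_j\to[0,\infty)$ with finite
$\hat{\mathcal X}_j$. At Node 2 we also allow \emph{logarithmic loss} on a
function $L=l(S)$, for example $L=X$. In that case $\hat x_1$ is a pmf on the
range of $l$, and
\[
d_1(s,\hat x_1)=-\log\hat x_1(l(s)).
\]

\begin{defn}\label{def:code}
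An $(n,R_1,R_2,D_1,D_2,\Gamma)$ code consists of messages
$M_1=\mathrm g_1(S^n)$ and $M_2=\mathrm g_2(M_1,Y^n)$, where $M_j$ takes at
most $e^{nR_j}$ values, actions $A^n=\ell(M_2)$, and reconstructions
$\hat X_1^n=\mathrm h_1(M_1,Y^n)$ and $\hat X_2^n=\mathrm h_2(M_2,Z^n)$, such
that
\[
\frac1n\sum_{i=1}^n\E[\Lambda(A_i)]\le\Gamma,\qquad
\frac1n\sum_{i=1}^n\E[d_j(S_i,\hat X_{ji})]\le D_j,\quad j=1,2.
\]
\end{defn}

\begin{defn}\label{def:region}
The \emph{rate-distortion-cost region} $\cR(D_1,D_2,\Gamma)$ is the closure of
the set of pairs $(R_1,R_2)$ for which an
$(n,R_1,R_2,D_1+\epsilon,D_2+\epsilon,\Gamma+\epsilon)$ code exists for every
$\epsilon>0$ and all large $n$.
\end{defn}

\subsection{Rate-Distortion-Cost Region}

We first state an inner bound for general distortion measures, and then the
main result of this section.

\begin{prop}\label{prop:inner}
For every VM and finite reconstruction alphabets, $\cR(D_1,D_2,\Gamma)$
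contains all pairs with
\begin{subequations}\label{eq:inner}
\begin{align}
R_1&\ge I(X;\hat X_1,A,V|Y)+I(S;U|A,V,Z),\\
R_2&\ge I(S;A)+I(S;V,U|A,Z)
\end{align}
\end{subequations}
for some pmf $p(s)p(a,v,u,\hat x_1|s)p(z|s,a)$ and function $\mathrm f$ such
that $\E[d_1(S,\hat X_1)]\le D_1$ and
\begin{equation}\label{eq:con}
\E[d_2(S,\mathrm f(V,U,Z))]\le D_2,\qquad \E[\Lambda(A)]\le\Gamma.
\end{equation}
\end{prop}

\begin{rem}
A constant $U$ turns \eqref{eq:inner} into \eqref{eq:old}. For a degraded VM
the bound is therefore tight, by \cite[Proposition 1]{ACSM}.
\end{rem}

\begin{prop}\label{prop:log}
Let $d_1$ be logarithmic loss on $L=l(S)$ and let $D_1\ge0$. For every VM and
every $d_2$, the region $\cR(D_1,D_2,\Gamma)$ is the set of pairs with
\begin{subequations}\label{eq:log}
\begin{align}
R_1&\ge I(X;A,V|Y)+[H(L|A,V,Y)-D_1]^++I(S;U|A,V,Z),\label{eq:log1}\\
R_2&\ge I(S;A)+I(S;V,U|A,Z)\label{eq:log2}
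\end{align}
\end{subequations}
for some pmf $p(s)p(a,v,u|s)p(z|s,a)$ and function $\mathrm f$ satisfying
\eqref{eq:con}. One may take $|\mathcal V|\le|\mathcal S||\mathcal A|+4$ and
$|\mathcal U|\le|\mathcal S|+2$.
\end{prop}

The converse is proved in Appendix A, where adaptive actions are allowed.
Achievability is proved next.

\begin{IEEEproof}[Proof of Proposition \ref{prop:inner}]
Replacing $V$ by $(A,V)$, assume that $A$ is a function of $V$. All rates
below are understood up to an arbitrarily small slack. Draw codewords
$A^n(m_a)$ at rate $I(S;A)$. On each, superpose codewords $V^n(m_a,m_v)$ at
rate $I(S;V|A)$, and on each of these, codewords $U^n(m_a,m_v,m_u)$ at rate
$I(S;U|V)$. For each $(m_a,m_v,y^n)$, draw codewords $\hat X_1^n$ from
$p(\hat x_1|v,y)$ at rate $I(X;\hat X_1|V,Y)$, indexed by $m_x$.

Node 1 selects $m_a,m_v,m_u,m_x$ in this order by joint typicality. Let $Z^n$
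be the response of the VM to $A^n(m_a)$. By the covering and conditional
typicality lemmas \cite[Chs.~2, 3]{EK}, both $(S^n,V^n,\hat X_1^n)$ and
$(S^n,V^n,U^n,Z^n)$ are typical with probability tending to one. Consider
three lists:
\begin{enumerate}
\item the pairs $(m_a,m_v)$ whose $V$-codeword is typical with $Y^n$;
\item for the true $m_a$, the indices $m_v$ whose codeword is typical with
$(A^n,Z^n)$;
\item for the true $(m_a,m_v)$, the indices $m_u$ whose codeword is typical
with $(V^n,Z^n)$.
\end{enumerate}
In each case the tested codewords are independent of the side information
given the layers held fixed. The expected list sizes thus have exponents at
most $I(X;V|Y)$, $I(S;V|A,Z)$ and $I(S;U|V,Z)$, respectively. An independent
random bin index at the corresponding rate singles out the true entry of each
list with probability tending to one.

Node 1 sends $m_x$ and the first and third bin indices. Node 2 recovers
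$(m_a,m_v)$ and outputs $\hat X_1^n$. It then sends $m_a$ and the second bin
index, and forwards the third. Node 3 applies $A^n(m_a)$, recovers $m_v$ and
then $m_u$, and outputs $\mathrm f(V_i,U_i,Z_i)$. The rates add up to
\eqref{eq:inner}, and typicality gives the distortions and the cost.
\end{IEEEproof}

For achievability in Proposition \ref{prop:log}, again include $A$ in $V$. Let
$h=H(L|V,Y)$ and choose $q\in[0,1]$ with $qh=[h-D_1]^+$. Let $L'$ equal $L$
with probability $q$ and an erasure otherwise, independently of all other
variables. Take $\hat X_1$ to be the posterior of $L$ given $(L',V,Y)$, mixed
with weight $\delta$ with the uniform pmf. This variable takes finitely many
values, each with finite loss, and
\[
\E[d_1(S,\hat X_1)]\le(1-q)h-\log(1-\delta),\qquad
I(X;\hat X_1|V,Y)\le I(X;L'|V,Y)=qh .
\]
Since $(1-q)h\le D_1$, Proposition \ref{prop:inner} with $\delta\to0$ gives
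\eqref{eq:log}.

\subsection{Example: An Unreliable Data Base}

Let $X=L$ be a uniform bit, $Y$ a constant and $d_2$ the Hamming distortion on
$X$. Action $0$ is free and returns an erasure. Action $1$ has unit cost, and
returns $X$ with probability $\kappa$ and an erasure otherwise. We use bits,
write $h_b$ for the binary entropy, and let $\Gamma\le1$. The region is the
union of the sets
\begin{subequations}\label{eq:ex}
\begin{align}
R_1&\ge1-\gamma\kappa t-\xi+[(1-\gamma)h_b(\delta_0)+\gamma t-D_1]^+,\\
R_2&\ge1-\gamma\kappa-\xi
\end{align}
\end{subequations}
over $\gamma\in[0,\Gamma]$, $\delta_0,\delta_1\in[0,1/2]$ and
$t\in[h_b(\delta_1),1]$ with $m_0\delta_0+m_1\delta_1\le D_2$. Here
$m_0=1-\gamma$, $m_1=\gamma(1-\kappa)$ and
$\xi=m_0h_b(\delta_0)+m_1h_b(\delta_1)$.

To see this, set $\gamma=\Pr[A=1]$, $h_b(\delta_a)=H(X|V,U,A=a)$ and
$t=H(X|V,A=1)$ in \eqref{eq:log}. The two right-hand sides become
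$1-\gamma\kappa t-\xi+[H(X|A,V)-D_1]^+$ and $1-\gamma\kappa H(X|A=1)-\xi$.
These are at least those of \eqref{eq:ex}, and Fano's inequality gives the
constraint on $\delta_0,\delta_1$. For equality, let $A$ be independent of $X$
and let $U$ be $X$ observed through a binary symmetric channel with crossover
probability $\delta_A$. Take $V=U$ when $A=0$, and obtain $V$ from $U$ through
a further binary symmetric channel when $A=1$.

Full decoding at Node 2 corresponds to $t=h_b(\delta_1)$. Raising $t$ leaves
$R_2$ unchanged and lowers $R_1$ with slope $\gamma\kappa$, until the
distortion constraint at Node 2 becomes active.

\section{Cascade Source Coding for Vector Gaussian Sources}\label{sec:gauss}

We now show that the same code is optimal for Gaussian sources under quadratic
distortion.

\subsection{System Model}

Let $S=(X,Y)\sim\mathcal N(0,K)$ with $K\succ0$, where $X$ has dimension $k$
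and $S$ has dimension $d$. There is a single action, and
\[
Z=GS+N,\qquad N\sim\mathcal N(0,I)\text{ independent of }S .
\]
Every centered Gaussian triple with nonsingular covariance has this form after
an invertible linear transformation of $Z$. Put $J=G\T G$. The distortion
constraints in Definition \ref{def:code} are replaced by
\[
\frac1n\sum_{i=1}^n\E[(X_i-\hat X_{ji})(X_i-\hat X_{ji})\T]\preceq D_j,
\qquad j=1,2,
\]
for matrices $D_j\succ0$. The region $\cR(D_1,D_2)$ is defined as in
Definition \ref{def:region}, with slack $\epsilon I$.

\subsection{Rate-Distortion Region}

Let $[\cdot]_X$ denote the diagonal block indexed by $X$. For
$0\prec B\preceq K$, define
\[
B_1=([B^{-1}]_X)^{-1},\qquad B_2=[(B^{-1}+J)^{-1}]_X .
\]
If $V$ is a Gaussian description of $S$ with $\Cov(S|V)=B$, then
$B_1=\Cov(X|V,Y)$ and $B_2=\Cov(X|V,Z)$.

\begin{prop}\label{prop:gauss}
For every $K\succ0$ and every $G$, the region $\cR(D_1,D_2)$ is the set of
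pairs with
\begin{subequations}\label{eq:gauss}
\begin{align}
R_1&\ge r_1:=\frac12\log\frac{|\Cov(X|Y)|}{|\Delta_1|}
+\frac12\log\frac{|B_2|}{|\Delta_2|},\\
R_2&\ge r_2:=\frac12\log\frac{|B^{-1}+J|}{|K^{-1}+J|}
+\frac12\log\frac{|B_2|}{|\Delta_2|}
\end{align}
\end{subequations}
for some matrices that satisfy $\Delta_j\preceq D_j$ and
\begin{equation}\label{eq:feas}
0\prec B\preceq K,\qquad 0\prec\Delta_j\preceq B_j,\quad j=1,2 .
\end{equation}
\end{prop}

\begin{rem}
No time-sharing is needed. For constraints on the total mean squared errors,
replace $\Delta_j\preceq D_j$ by the corresponding bounds on $\tr\Delta_j$.
This follows because the converse applies to the error matrices of each
individual code.
\end{rem}

The converse is proved in Appendix B. For achievability, take independent
standard normal vectors $N_0,N_1,N_2$ and set
\[
V=(B^{-1}-K^{-1})^{1/2}S+N_0,\qquad U_j=(\Delta_j^{-1}-B_j^{-1})^{1/2}X+N_j .
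\]
The estimates $\hat X_1=\E[X|V,U_1,Y]$ and $\hat X_2=\E[X|V,U_2,Z]$ have error
matrices $\Delta_1$ and $\Delta_2$. Moreover,
$r_1=I(S;V,U_1|Y)+I(S;U_2|V,Z)$ and $r_2=I(S;V,U_2|Z)$, so \eqref{eq:gauss}
implies \eqref{eq:inner} with $U=U_2$.

To apply Proposition \ref{prop:inner}, replace $S$ by a finite coordinatewise
quantization $\bar S$ in these test channels. Quantize their outputs and $Z$,
and keep the same linear estimators. By data processing, each of the three
mutual informations is at most one of the form $I(\bar S;P\bar S+N'|O)$, with
$N'$ standard normal and independent of $(\bar S,O)$. This is at most half the
log-determinant of the second moment of $P\bar S+N'-P'O$, for any matrix $P'$.
Take $P'$ to be the regression matrix of the unquantized model. As the
quantizers are refined, all variables converge in mean square, so these bounds
and the error matrices converge to their Gaussian values. Finally, joint
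typicality controls every entry of the error matrices of the code for the
quantized source, and the Cauchy--Schwarz inequality transfers this to $X$.

For scalar $X$, the region depends on the model only through
\[
p_Y=\frac1{\operatorname{Var}(X|Y)},\qquad
p_Z=\frac1{\operatorname{Var}(X|Z)},\qquad
p_{YZ}=\frac1{\operatorname{Var}(X|Y,Z)} .
\]

\begin{cor}\label{cor:scalar}
Let $X$ be scalar, let $Y$ and $Z$ have any positive dimensions, and let
$D_2\le1/p_Z$. Put $w=p_ZD_2e^{2R_2}$ and $c=\sqrt{p_{YZ}-p_Z}$. Then
$(R_1,R_2)\in\cR(D_1,D_2)$ if and only if $w\ge1$ and
\begin{equation}\label{eq:scalar}
R_1\ge\min_{t\ge[1/D_1-p_Y]^+}\ \frac12\log\Bigl(1+\frac t{p_Y}\Bigr)
+\frac12\Bigl[\log\frac1{D_2\,\pi(t)}\Bigr]^+,
\end{equation}
where $\pi(t)=p_{YZ}+t-w^{-1}\bigl([c-\sqrt{t(w-1)}]^+\bigr)^2$.
\end{cor}

\begin{IEEEproof}
Let $P=K^{-1}+J$ and $Q=B^{-1}+J=P+\Xi$, where $\Xi$ ranges over all positive
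semidefinite matrices. After an invertible transformation of $Y$, we have
$P_{XX}=p_{YZ}$, $P_{YY}=I$ and $P_{YX}=(c,0,\ldots,0)\T$. The index $1$
refers to the first coordinate of $Y$. With $t=\Xi_{XX}$,
\[
\frac1{B_1}=p_Y+t,\qquad
\frac1{B_2}=p_{YZ}+t-Q_{XY}Q_{YY}^{-1}Q_{YX},\qquad
r_2=\frac12\log\frac{|Q_{YY}|}{p_Z\Delta_2}.
\]
If $r_2\le R_2$ and $\Delta_2\le D_2$, then $1+\Xi_{11}\le|Q_{YY}|\le w$, and
hence $|\Xi_{X1}|\le\sqrt{t(w-1)}$. Since
$Q_{XY}Q_{YY}^{-1}Q_{YX}\ge Q_{X1}^2/Q_{11}$, we get $1/B_2\le\pi(t)$. The
number $t'=1/\Delta_1-p_Y$ is at least $\max\{t,1/D_1-p_Y\}$, and $\pi$ is
increasing. Thus $r_1$ is at least the objective in \eqref{eq:scalar} at $t'$.

Conversely, given $t$, set $\Xi_{XX}=t$, $\Xi_{11}=w-1$ and
$\Xi_{X1}=\Xi_{1X}=-\min\{c,\sqrt{t(w-1)}\}$, with all other entries zero.
Then $1/B_2=\pi(t)$. If $B_2<D_2$, scale $\Xi$ down until $B_2=D_2$; this is
possible because $B_2=1/p_Z$ at $\Xi=0$. The choice $\Delta_1=1/(p_Y+t)$,
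$\Delta_2=D_2$ attains the objective with $r_2\le R_2$.
\end{IEEEproof}

\subsection{Example: Independent Measurement Noises}

Let $Y=X+N'$ and $Z=X+N''$, where $X,N',N''$ are independent standard normal
variables. Neither $X-Y-Z$ nor $X-Z-Y$ holds. Here $p_Y=p_Z=2$ and $p_{YZ}=3$.
For $D_1=2/5$ and $D_2=1/8$, Corollary \ref{cor:scalar} requires $R_2\ge1$ bit
and gives the following values, in bits.
\[
\begin{array}{c|ccc}
R_2&1&1.5&\infty\\\hline
\min R_1&1&0.766&0.757
\end{array}
\]
At $R_2=1.5$, the minimum in \eqref{eq:scalar} is attained at $t=1/2$. Neither
layer alone reaches this point with Gaussian test channels. Full decoding at
Node 2, as in \eqref{eq:old}, means $\Delta_2=B_2$. It forces $t\ge5$, and so
$R_1\ge\frac12\log_2(7/2)\approx0.904$ for every $R_2$. Pure forwarding means
$B=K$ and needs $R_1\ge\frac12\log_25\approx1.161$.

\section{Adaptive Actions}\label{sec:adapt}

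Return to the model of Sec.~\ref{sec:dm}. As in \cite{CM,ACSM}, actions are
called \emph{adaptive} if Definition \ref{def:code} is relaxed to allow
$A_i=\ell_i(M_2,Z^{i-1})$.

\begin{prop}\label{prop:adapt}
With adaptive actions, the rate-distortion-cost region is
\begin{enumerate}
\item[(i)] that of Proposition \ref{prop:log}, for every VM, if $d_1$ is
logarithmic loss;
\item[(ii)] that of Proposition \ref{prop:inner} with constant $U$, if the VM
is degraded and the reconstruction alphabets are finite.
\end{enumerate}
\end{prop}

Only the converses are needed, and they are given in Appendix A.

\begin{rem}
Part (ii) is stated in \cite[Proposition 4]{ACSM}. The auxiliary variable used
there contains $Z_{i+1}^n$. Under adaptive actions these outputs can depend on
$Z_i$ through later actions, so the required factorization of the joint pmf
need not hold for that choice. We therefore include a proof, which uses the
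future source symbols and the future noise of the VM instead.
\end{rem}

\section{Concluding Remarks}

For a degraded VM, the intermediate node loses nothing by decoding all that it
relays. Without degradedness, one further layer, forwarded without decoding,
suffices for optimality in the two settings studied here. In both, the converse
gives Node 2 a fictitious observation whose quality is set by its distortion
constraint. This observation is an erased copy of $L$ under logarithmic loss,
and a noisy linear measurement of $X$ in the Gaussian case. Whether other
distortion measures admit such a matched observation is not settled here.

\section*{Appendix A: Converse Proof for Propositions \ref{prop:log} and
\ref{prop:adapt}}

Fix an $(n,R_1,R_2,D_1,D_2,\Gamma)$ code with adaptive actions, and write
$M=M_2$. The slack $\epsilon$ is handled at the end. Represent the VM as
$Z_i=\zeta(S_i,A_i,N_i)$, where the $N_i$ are i.i.d., finite-valued and
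independent of $S^n$. For instance, $N_i$ can list one output for each pair
$(s,a)$.

Fix $\theta\in[0,1]$. Let $\tilde L_i$ equal $L_i$ with probability $\theta$
and an erasure otherwise, where the erasure indicators are i.i.d.\ and
independent of $(S^n,N^n)$. Define
\[
T_i=(Y_i,\tilde L_i),\qquad V_i=(M,Z^{i-1},T_{i+1}^n),\qquad
U_i=(S_{i+1}^n,N_{i+1}^n).
\]
The action $A_i$ is a function of $V_i$, and $N_i$ is independent of
$(S_i,V_i,U_i,\hat X_{1i})$. Furthermore, $Z_{i+1}^n$ can be computed
recursively from $(M,Z^i,U_i)$, so $\hat X_{2i}$ is a function of
$(V_i,U_i,Z_i)$.

Let $Q$ be uniform on $\{1,\ldots,n\}$ and independent of everything else. Put
$V=(Q,V_Q)$, $U=U_Q$, $S=S_Q$, and likewise for $A$, $Z$, $L$ and $\hat X_1$.
For every $\theta$, these variables have a pmf of the required form and
satisfy \eqref{eq:con}, and $A$ is a function of $V$.

Telescoping $H(M,Z^i,T_{i+1}^n)$ and $H(M,Z^i,S_{i+1}^n)$ over $i=0,\ldots,n$
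gives
\begin{align}
H(M,T^n)-H(M,Z^n)&=\sum_{i=1}^n\bigl[H(T_i|V_i)-H(Z_i|V_i)\bigr],
\label{eq:tel1}\\
nH(S)-H(M,Z^n)&=\sum_{i=1}^n\bigl[H(S_i|V_i,U_i)-H(Z_i|V_i,U_i)\bigr].
\label{eq:tel2}
\end{align}
In \eqref{eq:tel2} we used two facts. First, $M$ is a function of $S^n$.
Second, $(V_i,U_i)$ is equivalent to $(M,Z^{i-1},S_{i+1}^n)$ together with the
noises and erasure indicators after time $i$, and the latter are independent
of $(S^n,M,Z^i)$.

For the second hop,
\begin{align}
nR_2&\ge H(M)=H(M,Z^n)-\sum_{i=1}^nH(Z_i|M,Z^{i-1})\nonumber\\
&\overset{(a)}{\ge}\sum_{i=1}^n
\bigl[I(S_i;V_i,U_i)+H(Z_i|V_i,U_i)-H(Z_i|A_i)\bigr]\nonumber\\
&\overset{(b)}{\ge}n\bigl[I(S;V,U)-I(Z;V,U|A)\bigr]\nonumber\\
&\overset{(c)}{=}n\bigl[I(S;A)+I(S;V,U|A,Z)\bigr],\label{eq:R2}
\end{align}
where $(a)$ uses \eqref{eq:tel2} and the fact that $A_i$ is a function of
$(M,Z^{i-1})$; $(b)$ uses the independence of $S$ and $Q$, and
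$H(Z|A,Q)\le H(Z|A)$; and $(c)$ uses $(V,U)-(S,A)-Z$. Thus \eqref{eq:log2}
holds for every $\theta$.

For the first hop, $Y^n$ is part of $T^n$ and $M$ is a function of
$(M_1,Y^n)$. Hence
\begin{equation}\label{eq:split}
nR_1\ge H(M_1|Y^n)=I(M_1;T^n|Y^n)+H(M_1|T^n)\ge I(M_1;T^n|Y^n)+H(M|T^n).
\end{equation}
The $T_i$ are conditionally independent given $Y^n$, and
$\E[d_1(S_i,\hat X_{1i})]\ge H(L_i|M_1,Y^n)$ under logarithmic loss. Therefore
\begin{equation}\label{eq:first}
I(M_1;T^n|Y^n)\ge\sum_{i=1}^nI(M_1;T_i|Y^n)
=\theta\sum_{i=1}^nI(M_1;L_i|Y^n)\ge n\theta\,[H(L|Y)-D_1].
\end{equation}
Subtracting \eqref{eq:tel2} from \eqref{eq:tel1} and using $H(T^n)=nH(T_1)$,
we get
\begin{align}
H(M|T^n)&=\sum_{i=1}^n\bigl[I(S_i;V_i,U_i)-I(T_i;V_i)-I(Z_i;U_i|V_i)\bigr]
\nonumber\\
&\overset{(a)}{=}\sum_{i=1}^n
\bigl[I(S_i;V_i)-I(T_i;V_i)+I(S_i;U_i|V_i,Z_i)\bigr]\nonumber\\
&\overset{(b)}{=}n\bigl[I(X;V|Y)-\theta I(L;V|Y)+I(S;U|V,Z)\bigr],
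\label{eq:second}
\end{align}
where $(a)$ uses $U_i-(S_i,V_i)-Z_i$; and $(b)$ uses
$I(T_i;V_i)=I(Y_i;V_i)+\theta I(L_i;V_i|Y_i)$, which holds because the $i$th
erasure indicator is independent of $(S_i,V_i)$. Write $h(\theta)=H(L|V,Y)$,
recalling that the law of $V$ depends on $\theta$. Then
\eqref{eq:split}--\eqref{eq:second} give
\begin{equation}\label{eq:theta}
R_1\ge I(X;V|Y)+\theta\,[h(\theta)-D_1]+I(S;U|V,Z).
\end{equation}

We now choose $\theta$. For the fixed code, the joint pmf is a polynomial in
$\theta$ on a fixed finite set, so $h$ is continuous. If $h(0)\le D_1$, take
$\theta=0$. Otherwise, if $h(1)\ge D_1$, take $\theta=1$. In the remaining
case, take a solution of $h(\theta)=D_1$. In all three cases
$\theta[h(\theta)-D_1]=[h(\theta)-D_1]^+$, so \eqref{eq:theta} is
\eqref{eq:log1}.

For Proposition \ref{prop:adapt}(ii), take $\theta=0$ and choose $\zeta$ not
to depend on $x$. Then $(V_i,U_i,\hat X_{1i})$ is a function of
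$(M_1,Y^n,N^n,X_{i+1}^n)$, and
\[
nR_1\ge I(X^n;M_1|Y^n,N^n)
=\sum_{i=1}^n\bigl[H(X_i|Y_i)-H(X_i|M_1,Y^n,N^n,X_{i+1}^n)\bigr]
\ge nI(X;\hat X_1,V,U|Y).
\]
Together with \eqref{eq:R2}, this is \eqref{eq:old} with $(V,U)$ in place of
$V$.

It remains to bound the alphabets. For each $v$, the pmf $p(s|v)$, the entropy
$H(S|U,Z,V=v)$ and the conditional distortion at Node 3 are averages over $u$.
They make up $|\mathcal S|+1$ real numbers, so by Carath\'eodory's theorem
$|\mathcal S|+2$ values of $u$ preserve them. Next, $p(s,a)$ and the four
quantities
\[
I(S;U|V,Z)-H(X|V,Y),\qquad H(S|V,U,Z),\qquad H(L|V,Y),\qquad \E[d_2]
\]
are averages over $v$, and they determine \eqref{eq:con} and \eqref{eq:log}.
Hence $|\mathcal S||\mathcal A|+4$ values of $v$ suffice. In case (ii), use
$H(X|\hat X_1,V,Y)$, $H(S|V,Z)$, $\E[d_1]$ and $\E[d_2]$ instead. With bounded
alphabets, the pmfs form a compact set, there are finitely many functions
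$\mathrm f$, and all constraints are continuous. Applying the above to
$(D_1+\epsilon,D_2+\epsilon,\Gamma+\epsilon)$ and letting $\epsilon\to0$
completes the proof. \hfill\IEEEQED

\section*{Appendix B: Converse Proof for Proposition \ref{prop:gauss}}

We first prove an extremal inequality. We then build two auxiliary
observations from the optimality conditions for \eqref{eq:gauss}, and apply
the inequality to them.

\subsection*{1) An extremal inequality}

Let $S_1,\ldots,S_n$ be i.i.d.\ $\mathcal N(0,K)$ with $K\succ0$, and let $M$
be a finite-valued function of $S^n$. For $0\preceq C\preceq I$, define
\[
S_{C,i}=C^{1/2}S_i+(I-C)^{1/2}N_i^\circ,\qquad
\eta_M(C)=\frac1nh(S_C^n|M)-\frac d2\log2\pi e,
\]
where the $N_i^\circ$ are i.i.d.\ standard normal and independent of $S^n$.

\begin{lem}\label{lem:ext}
Let $\alpha,\lambda\ge0$, $0\preceq C_0\preceq C_2\preceq I$ and
$0\preceq C_1\preceq I$. If $\Psi:=\lambda(I-C_2)-\alpha(C_1-C_0)\succeq0$,
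then
\begin{equation}\label{eq:ext}
\alpha[\eta_M(C_1)-\eta_M(C_0)]-\lambda[\eta_M(I)-\eta_M(C_2)]
\ge-\tfrac12\tr[\Psi(K-I)].
\end{equation}
\end{lem}

Note that $C_1$ need not be comparable with $C_0$ or $C_2$.

\begin{IEEEproof}
Put $\phi(C)=\frac12\tr[C(K-I)]-\eta_M(C)$. The claim is equivalent to
\begin{equation}\label{eq:phi}
\alpha[\phi(C_1)-\phi(C_0)]\le\lambda[\phi(C_3)-\phi(C_2)],\qquad C_3=I .
\end{equation}

We begin by checking that $\phi$ is continuous on $0\preceq C\preceq I$. We
have
\[
\eta_M(C)=\tfrac12\log|C^{1/2}KC^{1/2}+I-C|-\tfrac1n[H(M)-H(M|S_C^n)].
\]
Given $S_C^n$, the vector $S^n$ is Gaussian, with mean and covariance
continuous in $C$. So for bounded continuous $g$, the map
$C\mapsto\E[g(S^n)|S_C^n]$ is continuous in $L^2$. Conditional expectation is
an $L^2$ contraction, so by approximation the same holds for the indicator of
$\{M=m\}$. Hence $H(M|S_C^n)$ is continuous, and so is $\phi$.

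Replacing each $C_j$, $j=0,\ldots,3$, by $(1-2\delta)C_j+\delta I$ preserves
the relations
\begin{equation}\label{eq:order}
C_0\preceq C_2\preceq C_3,\qquad C_1\preceq C_3,\qquad
\alpha(C_1-C_0)\preceq\lambda(C_3-C_2).
\end{equation}
By continuity, it suffices to prove the inequality in \eqref{eq:phi} under
\eqref{eq:order} when all four matrices lie strictly between $0$ and $I$.

For $0\prec C\prec I$, let $\Sigma=C^{-1}-I$ and $O_i=S_i+N_i$, with
independent noises $N_i\sim\mathcal N(0,\Sigma)$. Then $C^{1/2}O_i$ can serve
as $S_{C,i}$. The score $\rho_i=\nabla_{o_i}\log p(O^n|M)$ satisfies
\[
\rho_i=-\Sigma^{-1}\E[N_i|O^n,M],\qquad \E[\rho_iO_i\T]=-I .
\]
The matrix de Bruijn identity \cite{PV} states that the gradient of the entropy
of a vector plus independent Gaussian noise, with respect to the noise
covariance, is half the Fisher information matrix of the sum. Applied for each
value of $M$, it gives
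$\nabla_\Sigma\,h(O^n|M)=\frac12\sum_i\E[\rho_i\rho_i\T]$. Since
$h(S_C^n|M)=h(O^n|M)+\frac n2\log|C|$, we obtain
\[
\Phi(C):=2\nabla\phi(C)
=K-I-C^{-1}+\frac1n\sum_{i=1}^nC^{-1}\E[\rho_i\rho_i\T]C^{-1}
=\frac1n\sum_{i=1}^n\E[v_iv_i\T],
\]
where
\[
v_i=O_i+C^{-1}\rho_i=\E[S_i-\Sigma^{-1}N_i\,|\,O^n,M].
\]
In particular, $\Phi(C)\succeq0$.

Next let $0\prec C'\preceq C$, and use primes for the corresponding objects.
Realize $N_i'$ as $N_i$ plus independent noise of covariance
$\Sigma'-\Sigma$. Then $\E[N_i|S^n,M,N'^n]=\Sigma\Sigma'^{-1}N_i'$, and the
tower property yields
\[
\E[v_i|O'^n,M]=\E[S_i-\Sigma^{-1}N_i|O'^n,M]
=\E[S_i-\Sigma'^{-1}N'_i|O'^n,M]=v_i' .
\]
This is a matrix-indexed form of the martingale property of the F\"ollmer
drift (see \cite{Le}). Jensen's inequality now gives
$\Phi(C')\preceq\Phi(C)$.

Finally, for $u\in[0,1]$, let $\underline C_u=(1-u)C_0+uC_1$ and
$\overline C_u=(1-u)C_2+uC_3$. By \eqref{eq:order},
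$\underline C_u\preceq\overline C_u$, and
\[
\alpha\tr[\Phi(\underline C_u)(C_1-C_0)]
\le\lambda\tr[\Phi(\underline C_u)(C_3-C_2)]
\le\lambda\tr[\Phi(\overline C_u)(C_3-C_2)].
\]
Integrating over $u$ proves \eqref{eq:phi}.
\end{IEEEproof}

\subsection*{2) Optimality conditions}

Consider tuples of two real numbers and two symmetric $k\times k$ matrices,
with the Euclidean and trace inner products. Let $\mathcal K$ be the self-dual
cone of tuples whose entries are nonnegative or positive semidefinite. Define
\[
\mathcal G=\{(r_1,r_2,\Delta_1,\Delta_2):\text{\eqref{eq:feas} holds}\}
+\mathcal K,\qquad q_j=\frac12\log\frac{|B_j|}{|\Delta_j|}\ge0 .
\]
The set $\mathcal G$ is closed. Indeed, a bound on $r_2$ bounds $|B^{-1}+J|$,
and hence $B^{-1}$, because $B^{-1}\succeq K^{-1}$. A bound on
$r_1\ge q_1+q_2$ then keeps $\Delta_1$ and $\Delta_2$ away from singular
matrices. The parameters therefore stay in a compact subset of
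\eqref{eq:feas}.

It thus suffices to show that $x=(R_1,R_2,D_1,D_2)\in\mathcal G$ whenever some
code has rates $R_j$ and error matrices $D_j$. Suppose that $x\notin\mathcal G$.
Let $g+g'$ be a point of $\mathcal G$ nearest to $x$, where
$g=(r_1,r_2,\Delta_1,\Delta_2)$ has parameters $(B,\Delta_1,\Delta_2)$ and
$g'\in\mathcal K$. Put
\[
\nu=g+g'-x=(\alpha,\beta,W_1,W_2)\ne0,\qquad\lambda=\alpha+\beta .
\]
Varying $g'$ in $\mathcal K$ shows that $\nu\in\mathcal K$ and
$\langle\nu,g'\rangle=0$. Varying the parameters shows that
\begin{equation}\label{eq:foc}
\langle\nu,\dot g\rangle\ge0
\end{equation}
for the initial derivative along every smooth path that starts at
$(B,\Delta_1,\Delta_2)$ and stays in \eqref{eq:feas}. We will prove that
\begin{equation}\label{eq:goal}
\langle\nu,x\rangle\ge\langle\nu,g\rangle .
\end{equation}
This gives $\|\nu\|^2=\langle\nu,g-x\rangle\le0$, the desired contradiction.

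If $\alpha=0$, applying \eqref{eq:foc} to the path $(1-\tau)\Delta_1$ gives
$W_1=0$. If $\lambda=0$, then $W_2=0$ in the same way, so $\nu=0$. Hence
$\lambda>0$, and we can write $W_1=\alpha\Omega_1/2$ and
$W_2=\lambda\Omega_2/2$ with $\Omega_j\succeq0$.

Choose $F_j$ with $F_jF_j\T=B_j$ such that $\Theta_j=F_j\T\Omega_jF_j$ is
diagonal, and let $\bar\Delta_j=F_j^{-1}\Delta_jF_j\mT$. For fixed $B$, the
dependence of $\langle\nu,g\rangle$ on $\Delta_j$ is through
$\tr(\Theta_j\bar\Delta_j)-\log|\bar\Delta_j|$, with weight $\alpha/2$ for
$j=1$ and $\lambda/2$ for $j=2$. This function is strictly convex on
$0\prec\bar\Delta_j\preceq I$. When the weight is positive, \eqref{eq:foc}
says that $\bar\Delta_j$ is its minimizer. By Hadamard's inequality, that
minimizer is the reverse water-filling solution
\begin{equation}\label{eq:wf}
\bar\Delta_j=\max\{\Theta_j,I\}^{-1},\qquad
\Pi_j:=\Theta_j\bar\Delta_j=\min\{\Theta_j,I\},
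\end{equation}
with entrywise maximum and minimum. If $\alpha=0$, we set
$\Omega_1=\Theta_1=\Pi_1=0$. The first identity in \eqref{eq:wf} is then not
needed for $j=1$, because the only bound that uses it has weight $\alpha$.

\subsection*{3) Auxiliary observations}

Change the coordinates of $S$ linearly so that $B=I$. Then $K\succeq I$, and
$X$ and $Y$ are linear functions of $S$. Call $S\sim\mathcal N(0,I)$ the
\emph{reference law}. An \emph{observation} is a vector $O=PS+N_O$, where
$N_O$ is centered Gaussian noise independent of $S$, and
$\Sigma_O=PP\T+\Cov(N_O)$ is nonsingular. Define
\[
C_O=P\T\Sigma_O^{-1}P,\qquad
\iota_O=\frac12\log\frac{|PKP\T+\Cov(N_O)|}{|PBP\T+\Cov(N_O)|}.
\]
Then $0\preceq C_O\preceq I$ and $C_S=I$. By the singular value decomposition
of $\Sigma_O^{-1/2}P$, the vectors $\Sigma_O^{-1/2}O$ and $S_{C_O}$ differ only
by rotations and by independent standard normal coordinates. Abbreviating
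$\eta_M(C_O)$ to $\eta_M(O)$, we therefore have, at $B=I$,
\begin{equation}\label{eq:equiv}
\tfrac1nh(O^n|M)=\eta_M(O)+\tfrac12\log|2\pi e\Sigma_O|,\qquad
\tfrac1nI(M;O^n)=\iota_O-\eta_M(O).
\end{equation}
In this notation, $r_1=\iota_S-\iota_Y+q_1+q_2$ and
$r_2=\iota_S-\iota_Z+q_2$. Thus
\begin{equation}\label{eq:weighted}
\alpha r_1+\beta r_2
=\lambda\iota_S-\alpha\iota_Y-\beta\iota_Z+\alpha q_1+\lambda q_2 .
\end{equation}

Let $O_1=Y$ and $O_2=Z$. Let $\xi_j$ be $X$ minus the linear estimate of $X$
from $O_j$ that is optimal under the reference law. Then $\xi_j$ equals $P_jS$
plus noise independent of $S$, for some matrix $P_j$. With fresh standard
normal noise $\tilde N_j$, define
\[
\tilde O_j=\Pi_j^{1/2}F_j^{-1}\xi_j+(I-\Pi_j)^{1/2}\tilde N_j,\qquad
O_j^+=(O_j,\tilde O_j),
\]
and write $Y^+=O_1^+$ and $Z^+=O_2^+$. Under the reference law, $\xi_j$ has
covariance $B_j$ and is independent of $O_j$. So
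$\Sigma_{O_j^+}=\operatorname{diag}(\Sigma_{O_j},I)$, and
\begin{equation}\label{eq:Cplus}
C_{O_j^+}-C_{O_j}=P_j\T F_j\mT\Pi_jF_j^{-1}P_j\succeq0 .
\end{equation}

Now consider the path $B(\tau)=I+\tau\dot B$, together with
\[
\Delta_j(\tau)=F_j(\tau)\bar\Delta_jF_j(\tau)\T,\qquad
F_j(\tau)=F_j\bigl(F_j^{-1}B_j(\tau)F_j\mT\bigr)^{1/2}.
\]
Since $F_j(\tau)F_j(\tau)\T=B_j(\tau)$, we have
$\Delta_j(\tau)\preceq B_j(\tau)$, and $q_j$ is constant along the path. At
$\tau=0$, $\dot\iota_O=-\frac12\tr(C_O\dot B)$. Also
$\dot B_j=P_j\dot BP_j\T$, because by orthogonality the change in the optimal
estimator has no first-order effect. Using \eqref{eq:wf} and
\eqref{eq:Cplus},
\[
\tr(\Omega_j\dot\Delta_j)=\tr(\Pi_jF_j^{-1}\dot B_jF_j\mT)
=\tr[(C_{O_j^+}-C_{O_j})\dot B].
\]
Combining this with \eqref{eq:weighted} gives
$\langle\nu,\dot g\rangle=-\frac12\tr(\Psi\dot B)$, where
\[
\Psi=\lambda(I-C_{Z^+})-\alpha(C_{Y^+}-C_Z).
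\]
Every $\dot B\preceq0$ is a feasible direction, and so is $\dot B=K-I$.
Therefore \eqref{eq:foc} implies $\Psi\succeq0$ and $\tr[\Psi(K-I)]\le0$.
Write $\eta_j=\eta_{M_j}$. Lemma \ref{lem:ext}, with
$(C_0,C_1,C_2)=(C_Z,C_{Y^+},C_{Z^+})$, now yields
\begin{equation}\label{eq:key}
\alpha[\eta_2(Y^+)-\eta_2(Z)]-\lambda[\eta_2(S)-\eta_2(Z^+)]\ge0 .
\end{equation}

\subsection*{4) Bounding the rates}

By \eqref{eq:equiv},
$\eta_j(O_j^+)-\eta_j(O_j)=\frac1nh(\tilde O_j^n|O_j^n,M_j)-\frac k2\log2\pi e$.
The vector $\tilde O_{ji}$ differs by a function of $(O_j^n,M_j)$ from
\[
\Pi_j^{1/2}F_j^{-1}(X_i-\hat X_{ji})+(I-\Pi_j)^{1/2}\tilde N_{ji}.
\]
Averaged over $i$, the second moment of this vector is
$\Pi_j^{1/2}F_j^{-1}D_jF_j\mT\Pi_j^{1/2}+I-\Pi_j$. Bound its entropy by its
cross-entropy relative to $\mathcal N(0,\bar\Delta_j)$. By \eqref{eq:wf},
$\bar\Delta_j^{-1}\Pi_j=\Theta_j$, $\bar\Delta_j^{-1}(I-\Pi_j)=I-\Pi_j$ and
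$\tr\Pi_j=\tr(\Omega_j\Delta_j)$. Hence
\begin{equation}\label{eq:maxent}
\eta_j(O_j^+)-\eta_j(O_j)\le-q_j+\tfrac12\tr[\Omega_j(D_j-\Delta_j)]
\end{equation}
for $j=2$, and also for $j=1$ if $\alpha>0$.

Inequality \eqref{eq:split} holds with $T=Y^+$. Since $H(M_2)=I(M_2;S^n)$,
combining it with \eqref{eq:equiv} gives
\[
R_1\ge\iota_S-\iota_Y-[\eta_1(Y^+)-\eta_1(Y)]+\eta_2(Y^+)-\eta_2(S).
\]
Similarly, $nR_2\ge H(M_2|Z^n)$ gives
\[
R_2\ge\iota_S-\iota_Z+\eta_2(Z)-\eta_2(S).
\]
Adding these bounds with weights $\alpha$ and $\beta$, we obtain
\begin{align*}
\alpha R_1+\beta R_2
&\ge\lambda\iota_S-\alpha\iota_Y-\beta\iota_Z
-\alpha[\eta_1(Y^+)-\eta_1(Y)]-\lambda[\eta_2(Z^+)-\eta_2(Z)]\\
&\quad+\alpha[\eta_2(Y^+)-\eta_2(Z)]-\lambda[\eta_2(S)-\eta_2(Z^+)]\\
&\overset{(a)}{\ge}\alpha r_1+\beta r_2-\sum_{j=1}^2\tr[W_j(D_j-\Delta_j)],
\end{align*}
where $(a)$ follows from \eqref{eq:weighted}, \eqref{eq:key} and
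\eqref{eq:maxent}. This is \eqref{eq:goal}, and the proof is complete.
\hfill\IEEEQED

\begin{thebibliography}{99}

\bibitem{PW} H. Permuter and T. Weissman, ``Source coding with a side
information `vending machine','' \emph{IEEE Trans. Inf. Theory}, vol. 57,
no. 7, 2011.

\bibitem{ACSM} B. Ahmadi, C. Choudhuri, O. Simeone, and U. Mitra, ``Cascade
source coding with a side information `vending machine','' arXiv:1207.2793,
2012.

\bibitem{Yam} H. Yamamoto, ``Source coding theory for cascade and branching
communication systems,'' \emph{IEEE Trans. Inf. Theory}, vol. 27, no. 3, 1981.

\bibitem{PWc} H. Permuter and T. Weissman, ``Cascade and triangular source
coding with side information at the first two nodes,'' \emph{IEEE Trans. Inf.
Theory}, vol. 58, no. 6, 2012.

\bibitem{CPW} Y.-K. Chia, H. Permuter, and T. Weissman, ``Cascade, triangular,
and two-way source coding with degraded side information at the second user,''
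\emph{IEEE Trans. Inf. Theory}, vol. 58, no. 1, 2012.

\bibitem{VTD} D. Vasudevan, C. Tian, and S. N. Diggavi, ``Lossy source coding
for a cascade communication system with side-informations,'' in \emph{Proc.
Allerton Conf.}, 2006.

\bibitem{CM} C. Choudhuri and U. Mitra, ``How useful is adaptive action?'' in
\emph{Proc. IEEE GLOBECOM}, 2012.

\bibitem{TD} C. Tian and S. N. Diggavi, ``Side-information scalable source
coding,'' arXiv:0707.4597, 2007.

\bibitem{TOW} R. Timo, T. J. Oechtering, and M. Wigger, ``Source coding
problems with conditionally less noisy side information,'' arXiv:1212.2396,
2012.

\bibitem{XGLC} Y. Xu, X. Guang, J. Lu, and J. Chen, ``Vector Gaussian
successive refinement with degraded side information,'' arXiv:2002.07324, 2020.

\bibitem{CSE} P. Cuff, H.-I. Su, and A. El Gamal, ``Cascade multiterminal
source coding,'' in \emph{Proc. IEEE ISIT}, 2009.

\bibitem{CW} T. A. Courtade and T. Weissman, ``Multiterminal source coding
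under logarithmic loss,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 1, 2014.

\bibitem{Oz} L. Ozarow, ``On a source-coding problem with two channels and
three receivers,'' \emph{Bell Syst. Tech. J.}, vol. 59, no. 10, 1980.

\bibitem{WA} A. B. Wagner and V. Anantharam, ``An improved outer bound for
multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5,
2008.

\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The
auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 2,
2022.

\bibitem{WSS} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region
of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE
Trans. Inf. Theory}, vol. 52, no. 9, 2006.

\bibitem{WO} S. Watanabe and Y. Oohama, ``Secret key agreement from vector
Gaussian sources by rate limited public communication,'' arXiv:1009.5760, 2010.

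\bibitem{LV} T. Liu and P. Viswanath, ``An extremal inequality motivated by
multiterminal information-theoretic problems,'' \emph{IEEE Trans. Inf.
Theory}, vol. 53, no. 5, 2007.

\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.

\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in
linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52,
no. 1, 2006.

\bibitem{Le} J. Lehec, ``Representation formula for the entropy and functional
inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol. 49,
no. 3, 2013.

\end{thebibliography}
\end{document}
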